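# Weisfeiler-Leman for Relational Hypergraphs via Unique Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing neural networks on relational hypergraphs distinguish exactly the same nodes as a relational Weisfeiler-Leman test. This theorem of Huang, Romero, Barceló, Bronstein and Ceylan underlies the theory of link prediction with $k$-ary relations, but its proof requires an intricate matrix construction. In this paper, we give a short proof. We use the same form of layer, with scalar features and a logarithm as the non-linearity. The exponential of a node's new feature is then a polynomial in the parameters of the layer, and its factors list the neighborhood of the node. The theorem follows from unique factorization. The argument also shows that almost every choice of parameters works on all finite relational hypergraphs over a given vocabulary at once.

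## 1 Introduction

Relational hypergraphs represent facts involving any number of entities. A fact such as $\mathsf{Flight}(\mathsf{Iberia},\mathsf{Madrid},\mathsf{Lima})$ is an ordered hyperedge, whose meaning depends on its relation type and on the position of each entity. Huang et al. (2025a) introduced *hypergraph relational message passing neural networks* (HR-MPNNs) for such data. Their Theorem 4.1 identifies the distinguishing power of these networks with that of a color refinement procedure, $\mathsf{hrwl}_1$. Their Weisfeiler-Leman characterizations of conditional networks are all deduced from it.

**Motivation.** The substantial half of the theorem is the construction of a network that simulates the test. In the original proof, the features of $n$ nodes are columns of a special $nm\times n$ sign matrix, where $m$ is the maximum arity. Positions are recovered by a case analysis on the primes $3,5,11,13$. A lemma of Morris et al. (2019), a matrix inversion and a block construction turn messages into counts. A second matrix lemma returns the features to the special form, so that the induction can continue. We would like a proof in which the features need no special form.

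**Approach.** We treat the *parameters* of a layer as indeterminates. A product $\prod_j(p_j+h_j)$, as a polynomial in the positional encodings $p_j$, already records which feature $h_j$ occupies which position $j$. If we add a relation-specific bias and take a logarithm, then summing messages amounts to multiplying irreducible polynomials, which loses no information. It remains to evaluate finitely many distinct polynomials at a point where their values differ.

**Contributions.**

- We prove the theorem in full from two textbook facts about polynomials (Section 4.1 and Appendix A). Apart from non-negativity of the features, the only induction hypothesis is the statement being proved.
- The resulting network is differentiable, has one-dimensional features, and works for almost all parameters, independently of the hypergraph (Corollary 4.2).
- We also recover the result for the particular sign-activated architecture of the original proof, in dimension $n$ instead of $nm$ (Proposition 4.4), and the characterization of conditional networks (Section 5).

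## 2 Related work

**Graphs and knowledge graphs.** The correspondence between message passing and the Weisfeiler-Leman test is due to Morris et al. (2019) and Xu et al. (2019); see Kuusisto & Lutz (2026) for a survey. Our proof of the upper bound is their standard induction. For the simulation, Morris et al. keep distinct features linearly independent, a method carried over to knowledge graphs by Barceló et al. (2022) and Huang et al. (2023). Xu et al. enumerate the possible messages and encode multisets by digit expansions. This can be adapted to hyperedges, but the enumeration must then be realized by a differentiable function or a network.

Amir et al. (2023) showed that scalar features and generic parameters suffice on graphs. Bravo et al. (2024) gave a simpler proof, which maintains linear independence over $\mathbb{Q}$ through a lemma on analytic functions. We take the idea of scalar features with generic parameters from these two works. Our argument needs neither an enumeration nor an independence invariant, and it treats positions, relations and multiplicities by one mechanism.

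**Relational hypergraphs.** The closest work is Huang et al. (2025a), from which we take the definitions, the theorem, and the product form of the messages. Theirs is the only earlier proof of the theorem that we know. Their tests are used by Huang et al. (2025b) to study foundation models. Choi et al. (2026) extend the correspondence with message passing to other hypergraph architectures.

**Polynomial encodings.** Representing a multiset by the factors of a polynomial is classical. Miller & Reif (1991) reduce rooted tree isomorphism to polynomial identity testing by nesting such products (see also Motwani & Raghavan, 1995, Problem 7.2), and our proof adapts their idea. Polynomials whose roots are the features also appear in the study of aggregation functions (Zaheer et al., 2017; Keren Taraday et al., 2024). What we add is the observation that, with a logarithm, the layer of Huang et al. is itself such an encoding.

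## 3 Relational hypergraphs

**Relational hypergraphs.** A *relational hypergraph* $G=(V,E,R,c)$ has finite sets $V$ of nodes, $R$ of relation types and $E$ of hyperedges, and a coloring $c$ of $V$. A hyperedge has the form $e=r(u_1,\dots,u_k)$, where $r\in R$ has arity $k$ and $u_1,\dots,u_k\in V$ need not be distinct. We put $\rho(e)=r$, $e(i)=u_i$, and
$$E(v)=\{(e,i)\mid e\in E,\ e(i)=v\}.$$
Given a pair $(e,i)$, the notation $j\neq i$ ranges over the other positions of $e$. We write $n=|V|$ and let $m$ be the largest arity in $R$. Empty sums are $0$ and empty products are $1$, coordinatewise for vectors.

**Refinements.** For functions $\xi,\xi'$ on $V$, we write $\xi\preceq\xi'$ if $\xi(u)=\xi(v)$ implies $\xi'(u)=\xi'(v)$. We write $\xi\equiv\xi'$ if the converse also holds.

**Polynomials.** We use two standard facts about real polynomials in finitely many variables.

- **(P1)** The irreducible factors of a non-zero polynomial are determined, with their multiplicities, up to constant multiples. A polynomial $X+Q$, where $Q$ does not involve the variable $X$, is irreducible: in any factorization, one factor is free of $X$ and hence divides the coefficient $1$ of $X$.
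- **(P2)** The zero set of a non-zero polynomial has Lebesgue measure zero. Hence finitely many distinct polynomials take pairwise distinct values at almost every point.

## 4 Hypergraph relational MPNNs

An *HR-MPNN* with $L$ layers starts from a feature map $\boldsymbol h^{(0)}=\boldsymbol x:V\to\mathbb R^d$ and computes, for $0\le\ell<L$,
$$
\boldsymbol h_v^{(\ell+1)}=\mathrm{Up}\Big(\boldsymbol h_v^{(\ell)},\ \mathrm{Agg}\big(\boldsymbol h_v^{(\ell)},\ \{\!\!\{\mathrm{Msg}_{\rho(e)}(\{(\boldsymbol h^{(\ell)}_{e(j)},j)\mid j\ne i\})\mid (e,i)\in E(v)\}\!\!\}\big)\Big).
$$
Double braces denote multisets. The functions $\mathrm{Up}$, $\mathrm{Agg}$ and $\mathrm{Msg}_r$ are differentiable and may depend on the layer.

### 4.1 A Weisfeiler-Leman test for HR-MPNNs

For a function $\xi$ on $V$, define the *view* of a node $v$ as
$$
S[\xi](v)=\Big(\xi(v),\ \{\!\!\{\big(\{(\xi(e(j)),j)\mid j\neq i\},\ \rho(e)\big)\mid (e,i)\in E(v)\}\!\!\}\Big).
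$$
The *hypergraph relational 1-WL test* repeatedly recolors each node by its view, using an injective map $\tau$:
$$
\mathsf{hrwl}_1^{(0)}=c,\qquad \mathsf{hrwl}_1^{(\ell+1)}=\tau\circ S[\mathsf{hrwl}_1^{(\ell)}].
$$

**Theorem 4.1** (Huang et al., 2025a, Theorem 4.1). *For every relational hypergraph $G=(V,E,R,c)$ and every $L\geq0$:*

1. *Every $L$-layer HR-MPNN with initial features $\boldsymbol x\equiv c$ satisfies $\mathsf{hrwl}_1^{(\ell)}\preceq\boldsymbol h^{(\ell)}$ for all $0\le\ell\le L$.*
2. *Some $L$-layer HR-MPNN with some initial features $\boldsymbol x\equiv c$ satisfies $\mathsf{hrwl}_1^{(\ell)}\equiv\boldsymbol h^{(\ell)}$ for all $0\le\ell\le L$.*

Huang et al. prove item (2) with layers of the form
$$
\boldsymbol h_v^{(\ell+1)}=f^{(\ell)}\Big(\Big[\boldsymbol h_v^{(\ell)}\,\Big\|\sum_{(e,i)\in E(v)}g^{(\ell)}_{\rho(e)}\Big(\bigodot_{j\ne i}(\boldsymbol h^{(\ell)}_{e(j)}+\boldsymbol p_j)\Big)\Big]\Big),\tag{1}
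$$
where $\|$ is concatenation and $\odot$ is the coordinatewise product. We use scalar features, $f(h,s)=h+s$ and $g_r(z)=\log(b_r+z)$:
$$
h_v^{(\ell+1)}=h_v^{(\ell)}+\sum_{(e,i)\in E(v)}\log\Big(b_{\rho(e)}+\prod_{j\ne i}\big(h^{(\ell)}_{e(j)}+p_j\big)\Big).\tag{2}
$$
Each layer has its own parameters $b_r>1$ for $r\in R$ and $p_j>1$ for $1\le j\le m$.

Intuitively, factoring $\exp h_v^{(\ell+1)}$ once separates the hyperedges at $v$, and factoring a second time separates the positions in each hyperedge (see Appendix A). Since the parameters only have to avoid a null set, they can be chosen without knowing $G$ (see Appendix B):

**Corollary 4.2.** *Fix $R$, $L$, and a countable set $\mathcal C$ of colors, encoded as distinct non-negative initial features. For almost every parameter vector in $(1,\infty)^{(|R|+m)L}$, network (2) satisfies $\mathsf{hrwl}_1^{(\ell)}\equiv h^{(\ell)}$ for all $0\le\ell\le L$ on every relational hypergraph over $R$ and $\mathcal C$.*

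**Example 4.3.** Let $a_1,a_2,a_3$ have distinct colors, and let two further nodes $u,v$ share a color. Consider the six facts $r(u,a_t,a_{t+1})$ and $r(v,a_{t+1},a_t)$, with $t$ taken modulo $3$. The test separates $u$ from $v$ in one round. So does (2), for almost all parameters, because
$$b_r+(x_{a_1}+p_2)(x_{a_2}+p_3)$$
is a factor of $\exp h_u^{(1)}$ and not of $\exp h_v^{(1)}$.

The logarithm cannot simply be omitted. In any dimension, the three products at $u$ and the three products at $v$ have the same sum,
$$\sum_t \boldsymbol h_{a_t}\odot\boldsymbol h_{a_{t+1}}+(\boldsymbol p_2+\boldsymbol p_3)\odot\sum_t\boldsymbol h_{a_t}+3\,\boldsymbol p_2\odot\boldsymbol p_3 .$$
By induction on the layers, no network of the form (1) with affine maps $g_r^{(\ell)}$ separates $u$ from $v$. $\diamond$

### 4.2 Sign activations

Theorem 4.1 does not prescribe an activation function, but its original proof uses $\operatorname{sign}$. This function is not differentiable, although it has the merit of producing binary features. Facts (P1) and (P2) shorten this variant as well (see Appendix C).

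**Proposition 4.4.** *The simulation in Theorem 4.1(2) can also be achieved by layers (1) with*
$$f^{(\ell)}(\boldsymbol z)=\operatorname{sign}(\boldsymbol W^{(\ell)}\boldsymbol z-\boldsymbol 1),\qquad g_r^{(\ell)}(\boldsymbol z)=\boldsymbol Y_r^{(\ell)}\operatorname{sign}(\boldsymbol W_r^{(\ell)}\boldsymbol z-\boldsymbol 1),$$
*with features in $\{-1,1\}^n$ and the same positional encodings in all layers.*

## 5 Hypergraph conditional MPNNs

A *query* $\boldsymbol q=(q,\tilde{\boldsymbol u},t)$ asks for the node at position $t$ of a fact with relation $q$, given the tuple $\tilde{\boldsymbol u}$ of its other nodes. A function on $V$ satisfies *generalized target node distinguishability* for $\boldsymbol q$ if each node of $\tilde{\boldsymbol u}$ receives a value that no other node receives.

A *hypergraph conditional MPNN* (HC-MPNN) computes features $\boldsymbol h_{\boldsymbol q}^{(\ell)}$ as an HR-MPNN does, with two changes. Its message functions take $\boldsymbol q$ as an extra argument. Its initial features are $\mathrm{Init}(\cdot,\boldsymbol q)$, and must satisfy the above condition for every $\boldsymbol q$.

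**Theorem 5.1** (Huang et al., 2025a, Theorem 5.1). *Suppose that the coloring of $G=(V,E,R,c)$ satisfies generalized target node distinguishability for a query $\boldsymbol q$. For every $L\ge0$:*

1. *Every $L$-layer HC-MPNN with $\mathrm{Init}(\cdot,\boldsymbol q)\equiv c$ satisfies $\mathsf{hrwl}_1^{(\ell)}\preceq\boldsymbol h_{\boldsymbol q}^{(\ell)}$ for all $0\le\ell\le L$.*
2. *Some $L$-layer HC-MPNN satisfies $\mathsf{hrwl}_1^{(\ell)}\equiv\boldsymbol h_{\boldsymbol q}^{(\ell)}$ for all $0\le\ell\le L$.*

As in the original paper, this follows by fixing the query (see Appendix D). The network in item (2) now has scalar features.

## 6 Summary, discussions, and limitations

We derived the Weisfeiler-Leman characterization of HR-MPNNs and HC-MPNNs from unique factorization. The simulating network uses sum aggregation and product messages, and has $|R|+m$ parameters per layer. One limitation is that (2) assumes exact real arithmetic, and we give no bound on the precision needed to tell its features apart. Proposition 4.4 gives binary features, at the cost of a larger dimension and weights that depend on the hypergraph. The logical expressiveness theorems of Huang et al. (2025a) are separate results, which we have not treated.

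## A Proof of Theorem 4.1

*Proof.* If $\xi\preceq\xi'$, then $\xi'=\varphi\circ\xi$ for some map $\varphi$, and applying $\varphi$ to the colors in $S[\xi](v)$ gives $S[\xi'](v)$. Thus
$$\xi\preceq\xi'\ \Longrightarrow\ S[\xi]\preceq S[\xi'].\tag{3}$$

**Item (1).** The case $\ell=0$ is the assumption $\boldsymbol x\equiv c$. A layer computes the new feature of a node from its view, so induction and (3) give
$$\mathsf{hrwl}_1^{(\ell+1)}\equiv S[\mathsf{hrwl}_1^{(\ell)}]\preceq S[\boldsymbol h^{(\ell)}]\preceq\boldsymbol h^{(\ell+1)}.$$

**Item (2).** Let $h^{(0)}$ encode the colors as distinct non-negative numbers, and use the layers (2). All features stay non-negative, and $\log$ is evaluated only on $(1,\infty)$. Continuing it by $z-1$ for $z\le1$ makes the message functions differentiable everywhere, so this is an HR-MPNN.

Suppose that the earlier layers have been chosen so that $h:=h^{(\ell)}\equiv\mathsf{hrwl}_1^{(\ell)}$. For each node $v$, consider the following real polynomial in indeterminates $B_r$ and $P_j$:
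$$
F_v=\exp(h_v)\prod_{(e,i)\in E(v)}\Big[B_{\rho(e)}+\prod_{j\ne i}\big(P_j+h_{e(j)}\big)\Big].
$$
If the next layer has parameters $(b,p)$, then $h_v^{(\ell+1)}=\log F_v(b,p)$.

The view $S[h](v)$ determines $F_v$. Conversely, each square bracket is irreducible by (P1). It contains exactly one of the $B_r$, with coefficient $1$, so proportional brackets are equal. Hence $F_v$ determines the multiset of its brackets, and then also the remaining constant $\exp(h_v)$. A bracket determines $\rho(e)$ and the product $\prod_{j\neq i}(P_j+h_{e(j)})$. By (P1) again, this product determines its factors, that is, the set $\{(h_{e(j)},j)\mid j\ne i\}$. So $F_v$ determines $S[h](v)$, and the map $F:v\mapsto F_v$ satisfies $F\equiv S[h]$.

By (P2), the distinct polynomials among the $F_v$ take distinct values at almost every point $(b,p)\in(1,\infty)^{|R|+m}$. For any such point, using (3) in both directions,
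$$h^{(\ell+1)}\equiv F\equiv S[h]\equiv S[\mathsf{hrwl}_1^{(\ell)}]\equiv\mathsf{hrwl}_1^{(\ell+1)}.\qquad\square$$

**Remark A.1.** For a given $G$, small integer parameters suffice. Let $\Delta=\max_v|E(v)|$. The product of the non-zero differences $F_u-F_v$ has degree at most $n^2\Delta$ in each variable, so it cannot vanish on the whole grid $\{2,\dots,n^2\Delta+2\}^{|R|+m}$.

## B Proof of Corollary 4.2

*Proof.* Fix $G$ and $\ell<L$. Let $\Omega_{G,\ell}$ be the set of parameter vectors for which the equivalence holds at $\ell$ and fails at $\ell+1$. This is a Borel set, since the features depend continuously on the parameters. By Appendix A, if we fix the parameters of all layers except the one computing $h^{(\ell+1)}$, the resulting slice of $\Omega_{G,\ell}$ is null. By Fubini's theorem, $\Omega_{G,\ell}$ is null.

Up to isomorphism there are countably many $G$ over $R$ and $\mathcal C$, so the union of all the $\Omega_{G,\ell}$ is null. Outside this union, the equivalence holds at every layer by induction. $\square$

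## C Proof of Proposition 4.4

For $1\le t\le d$, let $\boldsymbol s_t\in\{-1,1\}^d$ have its first $t$ entries equal to $1$ and the others equal to $-1$. These vectors form a basis, since $\boldsymbol s_1+\boldsymbol s_d$ and the differences $\boldsymbol s_t-\boldsymbol s_{t-1}$ are twice the unit vectors. We need the threshold construction of Morris et al. (2019, Lemma 9), which we prove in the following form.

**Lemma C.1.** *Let $Z\subseteq\mathbb R^k$ consist of at most $d$ vectors, each with positive first entry. For some $\boldsymbol W\in\mathbb R^{d\times k}$, the map $\boldsymbol z\mapsto\operatorname{sign}(\boldsymbol W\boldsymbol z-\boldsymbol 1)$ sends $Z$ injectively into $\{\boldsymbol s_1,\dots,\boldsymbol s_d\}$.*

*Proof.* Choose $\boldsymbol a$ close to the first unit vector and not orthogonal to any difference of distinct elements of $Z$. We can then list $Z$ so that $0<\boldsymbol a^\top\boldsymbol z_1<\boldsymbol a^\top\boldsymbol z_2<\cdots$. Choose positive $\theta_1,\dots,\theta_d$ with $\theta_i<\boldsymbol a^\top\boldsymbol z_t$ for $i\le t$ and $\theta_i>\boldsymbol a^\top\boldsymbol z_t$ for $i>t$. If $\boldsymbol W$ has rows $\boldsymbol a^\top/\theta_i$, then $\boldsymbol z_t$ is sent to $\boldsymbol s_t$. $\square$

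*Proof of Proposition 4.4.* By (P1), the polynomials $\prod_{j\in J}(P_j+\varepsilon_j)$, for $J\subseteq\{1,\dots,m\}$ and $\varepsilon\in\{-1,1\}^J$, are pairwise distinct. By (P2), we can fix $p_1,\dots,p_m>1$ at which their values are distinct. Put $\boldsymbol p_j=p_j\boldsymbol 1\in\mathbb R^n$.

We maintain $\boldsymbol h^{(\ell)}\equiv\mathsf{hrwl}_1^{(\ell)}$ with features among $\boldsymbol s_1,\dots,\boldsymbol s_n\in\{-1,1\}^n$. This is possible at $\ell=0$ because there are at most $n$ colors. For the inductive step, let $Z$ be the set of products
$$\boldsymbol z_{e,i}=\bigodot_{j\ne i}\big(\boldsymbol h_{e(j)}^{(\ell)}+\boldsymbol p_j\big).$$
Their entries are positive. By the choice of the $p_j$, the $k$-th entry of $\boldsymbol z_{e,i}$ determines the positions $j\neq i$ and the $k$-th entry of each $\boldsymbol h^{(\ell)}_{e(j)}$. Hence $\boldsymbol z_{e,i}$ and $\{(\boldsymbol h_{e(j)}^{(\ell)},j)\mid j\neq i\}$ determine each other.

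Let every $\boldsymbol W_r^{(\ell)}$ be the matrix given by Lemma C.1 for $Z$, with any $d\ge|Z|$. The resulting sign vectors are linearly independent. We can therefore choose $\boldsymbol Y_r^{(\ell)}$ so that $g_r^{(\ell)}(\boldsymbol z)$ is the unit vector of $\mathbb R^{R\times Z}$ indexed by $(r,\boldsymbol z)$, for each $\boldsymbol z\in Z$.

The sum in (1) now counts the pairs $(\rho(e),\boldsymbol z_{e,i})$ at $v$. Thus the argument of $f^{(\ell)}$, as a function of $v$, is equivalent to $S[\boldsymbol h^{(\ell)}]$, and hence to $\mathsf{hrwl}_1^{(\ell+1)}$ by (3). It takes at most $n$ values, each with first entry $1$. Lemma C.1 with $d=n$ gives the required $\boldsymbol W^{(\ell)}$. $\square$

## D Proof of Theorem 5.1

*Proof.* Once $\boldsymbol q$ is fixed, an HC-MPNN is an HR-MPNN with initial features $\mathrm{Init}(\cdot,\boldsymbol q)$. Item (1) therefore follows from Theorem 4.1(1).

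For item (2), take the network of Appendix A, let its messages ignore the query, and set $\mathrm{Init}(v,\boldsymbol q)=h_v^{(0)}$. This satisfies generalized target node distinguishability for $\boldsymbol q$, since $h^{(0)}\equiv c$. For any other query $\boldsymbol q'$, let $\mathrm{Init}(v,\boldsymbol q')$ be the first position of $v$ in the tuple of $\boldsymbol q'$, or $0$ if $v$ does not occur there. This satisfies the condition for $\boldsymbol q'$. The resulting HC-MPNN has $h_{\boldsymbol q}^{(\ell)}=h^{(\ell)}\equiv\mathsf{hrwl}_1^{(\ell)}$ for all $0\le\ell\le L$. $\square$
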